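\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tv}[1]{\| #1 \|_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of No Free Lunch for\\ Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient Langevin dynamics (SGLD) tries to make Bayesian computation cheap by reading only a few observations per step. Pillai, Smith and Zaman \cite{PSZ} showed that a run which reads $o(n)$ of the $n$ observations cannot be accurate for both a posterior distribution and a small perturbation of it. This note proves their main theorem from the second moment of a single likelihood ratio. The proof needs no auxiliary lemma, coupling or tail estimate. It also removes one of the theorem's two assumptions and applies to \textit{every} data sequence.
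\end{abstract}

\section{Introduction}

A step of a standard Markov chain Monte Carlo (MCMC) algorithm reads all $n$ observations, while a step of SGLD \cite{WT} reads only $M$ of them, chosen at random. One might hope that $T$ steps of SGLD give a good sample even when the total cost $MT$ is much smaller than $n$. The main theorem of Pillai, Smith and Zaman \cite[Theorem 1]{PSZ} is an obstruction to this hope. The purpose of this note is to prove it as directly as possible.

Our main result, Theorem \ref{ThmMain}, contains theirs and differs from it in two ways. The first is the proof. The argument in \cite{PSZ} uses three lemmas, a coupling of two chains and a high-probability event for the data. Its central lemma passes to a binomial count and then appeals to a truncation calculation of Chatterjee \cite[Section 1.3]{Cha}. We replace all of this by one use of the Cauchy--Schwarz inequality. The second is the statement: we do not need Assumption 3 of \cite{PSZ}, and the data need not come from the model.

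We briefly review related work. Nagapetyan et al.\ \cite{NDH} argued from upper bounds on the error that subsampling does not reduce the cost of Langevin sampling. Majka et al.\ \cite{MNS} have since revisited that comparison and found regimes that favor SGLD. Lower bounds for subsampling MCMC were proved in \cite{JPS}, with the strongest conclusions limited to reversible chains, and \cite{PSZ} addressed the nonreversible SGLD chain. There are also lower bounds for samplers that query a stochastic gradient oracle \cite{CBL,CCDR}. These too compare two targets, but the gradient noise is chosen by an adversary rather than produced by subsampling a given dataset.

The perturbed chain used below is that of \cite{PSZ}, and the plan of comparing two hard-to-distinguish inputs is Le Cam's two-point method. Our estimate is an instance of the classical $\chi^2$ bound on total variation; see \cite[Chapter 2]{Tsy} for both. The closest earlier simplification is in \cite[Section 1.4]{Cha}, where the truncation calculation for coin flips is replaced by an inequality for the Hellinger affinity, its product formula, and an expansion of square roots. Working with the second moment avoids both the affinity and the expansion. We claim no novelty for the tool. The contribution is the observation that the theorem needs nothing else.

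Informally, the proof says the following. The perturbation multiplies the probability of each sampled index by a factor with mean $1$ and variance at most $\omega^2$. A product of $MT$ independent factors of this kind stays close to $1$ when $\omega^2MT$ is small, so no algorithm reacts to the perturbation. The posterior, by assumption, does react once $\omega^2 n$ is large.

The whole proof is in Section \ref{SecShort}. Section \ref{SecVariants} and the appendix treat variants of the statement and play no part in it.

\section{Notation and Assumptions}

We recall the setting of \cite{PSZ}.

\subsection{Basic Notation}

Write $[n]=\{1,\ldots,n\}$ and $\tv{\mu-\nu}=\sup_B|\mu(B)-\nu(B)|$. Given real observations $X_1,X_2,\ldots$, let $\X_n$ denote the first $n$, and let $X_{(1)}\le\cdots\le X_{(n)}$ be these $n$ points in increasing order. The law $\Law(Z)$ of an algorithm's output is always conditional on the data.

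\subsection{Subsampling MCMC as a Forward Map}

We consider chains of the form
\begin{equation}\label{EqChain}
Z_t=F(Z_{t-1},E_t,U_t),\qquad t=1,\ldots,T.
\end{equation}
Here $E_t\in[n]^M$ is a minibatch of $M$ i.i.d.\ indices, $U_t$ is any further randomness, and $Z_0,E_1,U_1,E_2,U_2,\ldots$ are independent. The measurable map $F$ and the law of $Z_0$ may depend on $n$ and on the data in any way.

\begin{example}\label{ExSGLD}
SGLD with prior $p$, step size $\epsilon$ and batch size $m(\theta)\le M$ has standard Gaussian $U_t$ and
\[
F(\theta,E,U)=\theta+\frac{\epsilon}{2}\Big(\nabla\log p(\theta)+\frac{n}{m(\theta)}\sum_{j=1}^{m(\theta)}\nabla\log p(X_{(E[j])}\mid\theta)\Big)+\sqrt{\epsilon}\,U.
\]
Equation (2) of \cite{PSZ} has $U$ in place of the usual $\sqrt{\epsilon}\,U$. Both versions have the form \eqref{EqChain}.
\end{example}

\subsection{Shifted Posteriors for Exponential Families}

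Let $p(x\mid\theta)=h(x)\exp(\theta R(x)-A(\theta))$ with $\theta$ real, let $S_n=\sum_{i=1}^nR(X_i)$, and put
\[
\pi_u(\theta)\propto\exp(\theta u-nA(\theta))\,p(\theta).
\]
As in \cite{PSZ}, the densities of this form that appear are taken to be proper. The posterior is $p(\cdot\mid\X_n)=\pi_{S_n}$, and the perturbed posterior is
\[
p_\delta(\cdot\mid\X_n)=\pi_{S_n+\kappa_n\delta}.
\]
Equation (5) of \cite{PSZ} has $\kappa_n=1$, while the Gaussian calculation in its Appendix A.1 corresponds to $\kappa_n=n$. The reader may fix either convention, as our lower bounds hold for both.

The only hypothesis on the model in our main result is Assumption 1 of \cite{PSZ}:

\begin{assumption}\label{AssSens}
There is $\gamma>0$ such that, for every data sequence and every positive sequence $\delta_n$ with $\delta_n\sqrt n\to\infty$,
\[
\liminf_{n\to\infty}\tv{p(\cdot\mid\X_n)-p_{\delta_n}(\cdot\mid\X_n)}\ge\gamma .
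\]
\end{assumption}

\section{Second-Moment Lower Bounds for Stochastic Gradient Langevin Dynamics}

We define the two chains, prove the main result, and then turn to its variants.

\subsection{The Two Chains}

Let $s=\lceil n/2\rceil$ and $k=n-s+1$, so that $k>n/2$. For $\omega\in(0,1]$, define a probability vector on $[n]$ by
\begin{equation}\label{EqWeights}
w_i=\frac{1-\omega}{n}+\frac{\omega}{k}\,\one\{i\ge s\}.
\end{equation}
Let $Z$ be the chain \eqref{EqChain} with uniform indices, and let $\tilde Z$ be the chain with indices drawn from $w$. Everything else, including the starting law, is the same for both. These are the chains of \cite[Section 3.2]{PSZ}.

We let $M=M_n$, $T=T_n$ and $\omega=\omega_n$ vary with $n$, subject to
\begin{equation}\label{EqRates}
\omega_n\sqrt{M_nT_n}\to0,\qquad \omega_n\sqrt n\to\infty .
\end{equation}
This is condition (7) of \cite{PSZ}, and it implies their condition (6), that $M_nT_n/n\to0$. For a probability measure $q$, denote the sum of the two errors by
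\[
\Delta_n(q)=\tv{\Law(Z_{T_n})-p(\cdot\mid\X_n)}+\tv{\Law(\tilde Z_{T_n})-q}.
\]

\subsection{Proof of Main Result: Short Runs}\label{SecShort}

The last assertion of the following theorem is the conclusion of \cite[Theorem 1]{PSZ}.

\begin{thm}\label{ThmMain}
For every $n$, every dataset and every probability measure $q$,
\begin{equation}\label{IneqMain}
\Delta_n(q)\ \ge\ \tv{p(\cdot\mid\X_n)-q}-\frac12\sqrt{e^{\omega_n^2M_nT_n}-1}.
\end{equation}
Under Assumption \ref{AssSens} and \eqref{EqRates}, every data sequence satisfies
\begin{equation}\label{IneqLiminf}
\liminf_{n\to\infty}\Delta_n\big(p_{\omega_n}(\cdot\mid\X_n)\big)\ge\gamma .
\end{equation}
In particular, if $X_1,X_2,\ldots$ are i.i.d.\ from $p(\cdot\mid\theta_0)$, then for all $a>0$,
\[
\lim_{n\to\infty}\Pb\big[\Delta_n\big(p_{\omega_n}(\cdot\mid\X_n)\big)\ge(1-a)\gamma\big]=1 .
\]
\end{thm}

\begin{proof}
Fix $n$ and the data. Let $I_1,\ldots,I_{MT}$ be the uniform indices drawn by $Z$, and set
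\[
L=\prod_{j=1}^{MT}n\,w_{I_j}.
\]
The factors are independent and have mean $1$. By \eqref{EqWeights} and $n/k<2$, they lie in $[1-\omega,1+\omega]$. Therefore
\[
\E[L]=1,\qquad \E[L^2]\le(1+\omega^2)^{MT}\le e^{\omega^2MT}.
\]
Given their indices, the two chains have the same law, and each string of indices is $L$ times as likely for $\tilde Z$ as for $Z$. Thus $\Pb[\tilde Z_T\in B]=\E[L\one_B(Z_T)]$ for every measurable $B$, and by Cauchy--Schwarz,
\[
\big|\Pb[\tilde Z_T\in B]-\Pb[Z_T\in B]\big|
=\big|\E\big[(L-1)\big(\one_B(Z_T)-\tfrac12\big)\big]\big|
\le\frac12\sqrt{e^{\omega^2MT}-1}.
\]
The triangle inequality now gives \eqref{IneqMain}.

Take $q=p_{\omega_n}(\cdot\mid\X_n)$. By \eqref{EqRates}, the square root tends to $0$ and Assumption \ref{AssSens} applies with $\delta_n=\omega_n$. This proves \eqref{IneqLiminf}, and the last assertion follows by bounded convergence.
\end{proof}

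\begin{remark}[Size of the Error Term]
The proof bounds the distance between the two chains by $(\frac12+o(1))\,\omega\sqrt{MT}$. Lemma 2 of \cite{PSZ} gives the weaker bound $C(\omega\sqrt{MT})^{1/2}$, with $C$ unspecified.
\end{remark}

\subsection{Variants of Main Result: Reweighted Targets and Long Runs}\label{SecVariants}

The statement in \cite{PSZ} compares $\tilde Z$ with $p_{\omega_n}(\cdot\mid\X_n)$, while the surrounding text speaks of the reweighted posterior that $\tilde Z$ targets. The two need not coincide. Let
\[
D_n=\frac1k\sum_{i=s}^nR(X_{(i)})-\frac{S_n}{n}.
\]
Since $n\sum_iw_iR(X_{(i)})=S_n+n\omega_nD_n$, the stochastic gradient used by $\tilde Z$ in Example \ref{ExSGLD} is unbiased for the gradient of the log-density of
\[
\tilde p_n=\pi_{S_n+n\omega_nD_n}.
\]
Inequality \eqref{IneqMain} covers this target too, once we know that $D_n$ is not small.

\begin{assumption}\label{AssGap}
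The data are i.i.d.\ from $p(\cdot\mid\theta_0)$, and $\Pb[|D_n|<\eta]\to0$ for some $\eta>0$.
\end{assumption}

This is implied by Assumption 3 of \cite{PSZ}, which has $\eta n$ in place of $\eta$. That factor of $n$ appears to be a misprint, since $|D_n|\le\frac3n\sum_i|R(X_i)|$.

\begin{cor}\label{CorTarget}
Under Assumptions \ref{AssSens} and \ref{AssGap} and \eqref{EqRates}, for all $a>0$,
\[
\lim_{n\to\infty}\Pb[\Delta_n(\tilde p_n)\ge(1-a)\gamma]=1.
\]
\end{cor}

\begin{proof}
Put $d_n=n\omega_nD_n$ if $|D_n|\ge\eta$, and $d_n=n\omega_n$ otherwise. Then $|d_n|/\sqrt n\to\infty$ for every data sequence. We claim that, almost surely,
\begin{equation}\label{IneqShift}
\liminf_{n\to\infty}\tv{\pi_{S_n}-\pi_{S_n+d_n}}\ge\gamma .
\end{equation}
If the $d_n$ are positive, as they are when $R$ is nondecreasing, this is Assumption \ref{AssSens} with $\delta_n=d_n/\kappa_n$. For general signs it is Lemma \ref{LemSign} in the appendix, which applies because Assumption \ref{AssGap} prevents $R(X_1)$ from being almost surely constant. By \eqref{IneqMain} and bounded convergence, $\Pb[\Delta_n(\pi_{S_n+d_n})\ge(1-a)\gamma]\to1$. Finally, $\pi_{S_n+d_n}=\tilde p_n$ with probability tending to $1$.
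\end{proof}

Theorem 2 of \cite{PSZ} has the lower bound $(1-a)\eta\omega_n$ in place of $(1-a)\gamma$. As printed, its hypotheses are those of their Theorem 1. It therefore follows from Theorem \ref{ThmMain}, because \eqref{EqRates} forces $\omega_n\to0$ for runs of at least one step.

The text before that theorem indicates that a different regime was intended:
\begin{equation}\label{EqLong}
M_nT_n/n\to\infty,\qquad\omega_n\sqrt{M_nT_n}\to0 .
\end{equation}
We do not prove a lower bound in this regime. The argument in \cite{PSZ} subtracts a term of order $(\omega_n\sqrt{M_nT_n})^{1/2}$, which is much larger than $\omega_n$. In fact, for the usual SGLD with each chain compared to its own target, a bound of order $\omega_n$ can fail:

\begin{prop}\label{PropLong}
The model $N(\theta,1)$ with flat prior and $\theta_0=0$ satisfies Assumption \ref{AssSens} (with $\kappa_n=n$, $\gamma=1$) and Assumption \ref{AssGap}. Run Example \ref{ExSGLD} from $0$ with
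\[
M_n=1,\qquad T_n=n^8,\qquad\epsilon=2n^{-8},\qquad\omega_n=n^{-5}.
\]
Then \eqref{EqLong} holds, but almost surely $\Delta_n(\tilde p_n)=O(n^{-6})=o(\omega_n)$.
\end{prop}

The calculation is in Appendix \ref{AppGauss}.

\section{Discussion}

We close with three comments on the reach of the argument.

\begin{enumerate}
\item \textbf{Other Algorithms:} The proof never inspects $F$, so momentum variables and accept-reject steps are allowed. The bound on the distance between the chains is unchanged if $Z_T$ is replaced by the whole trajectory, so it also covers ergodic averages.

\item \textbf{Other Models:} Inequality \eqref{IneqMain} does not use the exponential family, the dimension or the ordering of the data. For a new model, it remains only to show that the two targets are far apart.

\item \textbf{Pre-Calculations:} The starting law and $F$ may be computed from all of the data, but they must be common to both chains. A pre-calculation that is redone with the weights $w$, such as finding the mode of $\tilde p_n$, is not covered.
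\end{enumerate}

\appendix

\section{Calculations for the Variants}

Nothing in this appendix is used in the proof of Theorem \ref{ThmMain}.

\subsection{Shifts of Either Sign}

Assumption \ref{AssSens} mentions only positive shifts, whereas $D_n$ may be negative. The following lemma lets us prove Corollary \ref{CorTarget} without strengthening the assumption.

\begin{lemma}\label{LemSign}
Suppose that Assumption \ref{AssSens} holds, the data are i.i.d., and $R(X_1)$ is not almost surely constant. Then, for almost every data sequence, \eqref{IneqShift} holds for all real sequences with $|d_n|/\sqrt n\to\infty$.
\end{lemma}

\begin{proof}
Assumption \ref{AssSens} with $\delta_n=|d_n|/\kappa_n$ handles those $n$ with $d_n>0$. For the others, we build a second data sequence whose sufficient statistic lies between $S_n-|d_n|$ and $S_n$.

Choose a sample point $x_*$ and $b>1$ such that $1/b\le R(X_i)-R(x_*)\le b$ has positive probability, and call $i$ \textit{eligible} when this event occurs. By the strong law, the number $N_n$ of eligible $i\in(n/2,n]$ almost surely grows linearly in $n$. Fix such a data sequence. The numbers $c_n=\inf_{j\ge n}(|d_j|/\sqrt j)^{1/2}$ are nondecreasing, tend to infinity, and satisfy $c_n\sqrt n=o(|d_n|)$.

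Define $X_i'$ and $e_i=\sum_{j\le i}(R(X_j)-R(X_j'))$ recursively, with $e_0=0$. Set $X_i'=x_*$ if $i$ is eligible and $e_{i-1}\le c_i\sqrt i$, and set $X_i'=X_i$ otherwise. Then
\[
\min\big(N_n/b,\ c_{\lceil n/2\rceil}\sqrt{n/2}\big)\ \le\ e_n\ \le\ c_n\sqrt n+b .
\]
The upper bound comes from the last replacement made. The lower bound holds because either every eligible $i\in(n/2,n]$ was replaced, or one of them had $e_{i-1}>c_i\sqrt i$. Thus $e_n/\sqrt n\to\infty$, and $e_n\le|d_n|$ for large $n$. Assumption \ref{AssSens}, applied to the data $X_i'$, gives
\[
\liminf_{n\to\infty}\tv{\pi_{S_n-e_n}-\pi_{S_n}}\ge\gamma .
\]

It remains to check that $\tv{\pi_u-\pi_v}\ge\tv{\pi_{u'}-\pi_v}$ for $u\le u'\le v$, a standard consequence of monotone likelihood ratios. The set $H=\{d\pi_v/d\pi_{u'}>1\}$ is an upper half-line. Hence $\pi_{u'}(H)-\pi_u(H)$ is the covariance under $\pi_u$ of the nondecreasing functions $\one_H$ and $d\pi_{u'}/d\pi_u$, and so it is nonnegative. Therefore
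\[
\tv{\pi_{u'}-\pi_v}=\pi_v(H)-\pi_{u'}(H)\le\pi_v(H)-\pi_u(H)\le\tv{\pi_u-\pi_v}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{PropLong}}\label{AppGauss}

Here $R(x)=x$ and $\pi_u=N(u/n,1/n)$. With $\Phi$ the standard Gaussian distribution function,
\[
\tv{\pi_{S_n}-\pi_{S_n+n\delta}}=2\Phi(\delta\sqrt n/2)-1\qquad(\delta>0).
\]
This gives Assumption \ref{AssSens}, as well as the small-shift Assumption 2 of \cite{PSZ}. The sample median tends to $0$, so the strong law gives $D_n\to\E[X_1\mid X_1>0]>0$, which is our Assumption \ref{AssGap}. Condition \eqref{EqLong} is immediate.

We bound the error of $\tilde Z$; setting $\omega=0$ gives the same bound for $Z$. Let $m$ and $\sigma^2$ be the mean and variance of $X_{(I)}$ for $I\sim w$, so that $\tilde p_n=N(m,1/n)$. Almost surely $m^2+\sigma^2\le\frac2n\sum_iX_i^2=O(1)$. Put $\lambda=n\epsilon/2=n^{-7}$ and $\rho=(1-\lambda)^T\le e^{-n}$. The update is
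\[
\tilde Z_t=(1-\lambda)\tilde Z_{t-1}+\lambda X_{(I_t)}+\sqrt\epsilon\,U_t .
\]
Solving it gives $\tilde Z_T=(1-\rho)m+W+G$, where $W$ and $G$ are independent and
\[
W=\lambda\sum_{t=1}^T(1-\lambda)^{T-t}(X_{(I_t)}-m),\qquad
G\sim N(0,v),\qquad v=\frac{1-\rho^2}{n(1-\lambda/2)} .
\]
We have $\E[W]=0$ and $\E[W^2]\le\lambda\sigma^2$.

We remove $W$ by a standard smoothing argument; see \cite[Theorem 2.4]{PW} for a Wasserstein version. The density $\varphi$ of $G$ satisfies $\|\varphi''\|_1\le2/v$, so Taylor's formula gives $\|\varphi(\cdot-y)-\varphi+y\varphi'\|_1\le y^2/v$. Averaging over $y=W$ cancels the linear term, and so
\[
\tv{\Law(W+G)-\Law(G)}\le\frac{\lambda\sigma^2}{2v}=O(n^{-6}).
\]
Finally, the derivatives of a Gaussian density in its mean and variance are bounded in $L^1$ near $N(0,1)$. After rescaling, this gives
\[
\tv{N((1-\rho)m,v)-N(m,1/n)}=O\big(\sqrt n\,\rho|m|+|nv-1|\big)=O(n^{-7}).
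\]
Adding the last two bounds proves the proposition. \qed

\end{document}
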